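# Nearly Optimal Streaming MAP Inference for Nonsymmetric Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors per selected item, how well the most likely size-$k$ subset of a nonsymmetric determinantal point process can be approximated on a stream. Let $r\ge k$ bound the rank of the skew-symmetric part of the kernel. We give a deterministic polynomial-time algorithm that makes one pass over the items in arbitrary order, stores $\tilde O(r)$ of them, and finds a principal minor within a factor $\tilde O(r/k)^{\lfloor k/2\rfloor}$ of the largest. To our knowledge, this is the first worst-case multiplicative guarantee for this problem, which was formulated by Reddy et al. (2022).

We prove a nearly matching lower bound that holds even with many passes and a random arrival order. We also show that composable core-sets, a standard route to streaming algorithms for symmetric kernels, lose essentially the square of the optimal factor. Our analysis exchanges the optimal items for stored ones while paying the factor $r/k$ for only half of them.

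## 1 Introduction

Selecting a small representative subset of a large collection is a basic task in recommendation, summarization and experimental design. Determinantal point processes (DPPs) model this task by giving a set $S$ probability proportional to a principal minor $\det(L_S)$. Symmetric kernels $L$ make items repel each other. Nonsymmetric kernels can also make them attract, as a printer and its ink should [GBDK19].

In large applications the kernel is given in factored form [GHD+21], and the items may arrive in a stream that is too long to store. Attraction makes this setting difficult: an item that is worthless now can become essential when its partner arrives. We ask how much must be lost for this reason.

**Definition 1** (Streaming MAP inference [RRS+22]). We are given $2\le k\le d$ and a matrix $W\in\mathbb R^{d\times d}$ with $W+W^\top\succeq0$. Items $a_1,\dots,a_n\in\mathbb R^d$ arrive one at a time and define the kernel $L_{ij}=a_i^\top Wa_j$. Let
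$$f(S)=\det(L_S),\qquad \mathrm{OPT}=\max\{f(S): |S|=k\}.$$
A size-$k$ set $S$ is an *$\alpha$-approximation* if $\alpha f(S)\ge\mathrm{OPT}$.

Write $W=H+C$, where $H\succeq0$ is symmetric and $C$ is skew-symmetric. We assume that the input is scaled to have integer entries of absolute value at most $\Delta$. Set
$$r=\max\{k,\operatorname{rank}C\},\qquad \Lambda=\log(nd\Delta).$$
The notation $\tilde O$ hides powers of $\Lambda$.

**Theorem 2.** There is a deterministic one-pass algorithm that stores $O(r\Lambda^2)$ items and outputs an $\alpha$-approximation with
$$\alpha=O(\Lambda^2)^k\cdot(r/k)^{\lfloor k/2\rfloor}.$$
It uses $O(nd^2)+\operatorname{poly}(d,\Lambda)$ arithmetic operations and $\operatorname{poly}(d,\Lambda)$ working space.

The algorithm never deletes a stored item, and its guarantee holds for every prefix of the stream. The factor $(r/k)^{\lfloor k/2\rfloor}$ is unavoidable even for much more powerful algorithms.

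**Theorem 3.** There is a constant $c>0$ such that the following holds for all $n\ge k\ge2$ and even $r\ge40k$. Suppose a randomized algorithm makes $p$ passes over a uniformly randomly ordered stream, using $M$ bits of memory. Suppose that on every instance with $d=r+1$, $\operatorname{rank}C=r$ and $\Delta=1$, it outputs a
$$\left(\frac{c\,r}{k\log^2n}\right)^{\lfloor k/2\rfloor}\text{-approximation}$$
with probability at least $2/3$. Then $pM+k=\Omega(n/k^4)$.

Taking $n$ to be a large polynomial in $r$ shows that polynomially many passes and polynomial memory improve on Theorem 2 by at most $(\log r)^{O(k)}$. We do not determine these logarithmic factors.

**Remark 4.** The number of stored items is nearly optimal among algorithms that can only output items they have stored. Let
$$J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}\in\mathbb R^{r\times r},$$
take $W=J$, and let $k$ be even. Send the first $r/2$ standard basis vectors, followed by the partners $Je_i$ of $k/2$ random ones. Only one size-$k$ set has a nonzero minor, so any finite approximation requires storing $\Omega(r)$ items. Complementary pairs are a familiar hard case for nonsymmetric DPPs [AV22].

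### 1.1 MAP Inference on Streams

For symmetric kernels, approximation factors $k^{O(k)}$ are known through composable core-sets [MIOR19, IMOR20] and, up to an additive error, through online local search [BKLZ20]. The corresponding volume maximization problem has also been studied on streams [MRWZ20, WY22]. In this case $r=k$, and Theorem 2 gives the factor $O(\Lambda^2)^k$.

For nonsymmetric kernels, Anari and Vuong [AV22] obtained a $k^{O(k)}$-approximation offline. Their local search repeatedly examines all pairs of items. Theorem 3 shows that no factor depending only on $k$ is possible in small space.

Reddy et al. [RRS+22] introduced the streaming problem and gave several small-memory algorithms that perform well in experiments. Their guarantee on solution quality concerns $\log f$. It requires a random arrival order and assumptions on the singular values of the submatrices $L_S$. Theorem 2 approximates $f$ itself, in any order and with no spectral assumptions.

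The closest existing tool is the online core-set of Woodruff and Yasuda [WY22]. Combining it with Lemma 6 below gives the factor $\tilde O(d/k)^k$. Theorem 2 replaces $d$ by $r$ and halves the exponent.

### 1.2 Composable Core-Sets for Nonsymmetric DPPs

A composable core-set is a rule that keeps a few items from each of several data sets, without seeing the other sets. Its loss is the ratio between the optimum over all items and the optimum over the kept items. Small core-sets of this kind cannot attain the guarantee of Theorem 2.

**Theorem 5.** Let $k\ge2$, $r\ge40k$ and $n\ge10k$. There are a matrix $W$ with $\operatorname{rank}C\le r$ and a distribution over $k$ sets of at most $n$ items each, with $\Delta=\operatorname{poly}(r)$, such that the following holds. Every rule that keeps at most $n/(10k)$ items per set has loss
$$\Omega\left(\frac{r}{k\log n}\right)^{2\lfloor k/2\rfloor}$$
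with probability at least $2/3$.

### 1.3 Techniques

Consider $k=2$ and $H=0$, where we maximize $(a^\top Cb)^2$. We can store $\tilde O(r)$ items $Z$ such that every past item is, modulo $\ker C$, a combination of $Z$ with coefficient vector of norm at most one. Exchanging an item for a member of $Z$ then costs $\tilde O(r)$. Exchanging both $a$ and $b$ costs $\tilde O(r^2)$. But the later item can be compared with $Z$ when it arrives, so only the earlier one needs to be exchanged.

For general $k$ we store a second set $N$ of only $\tilde O(k)$ items. It captures the leading directions in which arriving items interact with the current $Z$. Every item is then a combination of $N$ plus a residual.

The difficulty is that a residual is controlled only against the past. The matrix of skew interactions between residuals has a bounded factorization *above its diagonal*, and bounding it entry by entry would lose an extra $k^{k/2}$. Lemma 14 shows that this one-sided factorization already bounds the determinant, with loss $2^{O(k)}$. The lemma is an elementary determinantal form of Matsaev's theorem on triangular truncation [GK70].

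A Pfaffian expansion separates the residuals that interact with $N$ from the others. Those of the first kind are exchanged for members of $Z$. Those of the second kind are deleted and replaced by stored pairs and singletons. In both steps, each use of $Z$ is accompanied by a use of the cheaper set $N$. This gives the exponent $\lfloor k/2\rfloor$.

## 2 Preliminaries

We identify a list of items with the matrix that has them as columns, and extend $f$ to any list $X$ of vectors by $f(X)=\det(X^\top WX)$. The empty list has value $1$. We write $\|e\|_Q^2=e^\top Qe$ and $x^S=\prod_{i\in S}x_i$, and we use $0^0=1$. After doubling $W$, we may assume that $H$ and $C$ are integer matrices.

### 2.1 Spectral Tails

For $G\succeq0$, let $\operatorname{tail}_j(G)$ be the sum of all but the $j$ largest eigenvalues. It cannot decrease when $G$ increases in the Loewner order or is extended to a larger positive semidefinite matrix.

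The quantity $\operatorname{tail}_j(Y^\top Y)$ is the squared Frobenius distance from $Y$ to the matrices of rank at most $j$. Equivalently, it is the least total squared distance from the columns of $Y$ to a subspace of dimension at most $j$. For $G,G'\succeq0$ we have
$$\det(I+G+G')\le\det(I+G)\det(I+G'),\qquad \det(I+G)\le(1+\operatorname{tr}G)^je^{\operatorname{tail}_j(G)}.\tag{1}$$

### 2.2 Pfaffians and Nonsymmetric DPPs

A skew-symmetric matrix $A$ satisfies $\det A=\operatorname{Pf}(A)^2$, and its Pfaffian is zero if its order is odd. We use the expansion [Ste90]
$$\operatorname{Pf}(A+A')=\sum_U\pm\operatorname{Pf}(A_U)\operatorname{Pf}(A'_{U^c}).\tag{2}$$
For skew-symmetric $A$ and a matrix $V$ with the same number of rows, define
$$g_{A,V}(S)=\det\big((A+VV^\top)_S\big).$$
On the sublists of a list $X$, we have $f=g_{A,V}$ with $A=X^\top CX$ and $V=X^\top H^{1/2}$.

**Lemma 6.** The following hold.

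1. $g_{A,V}(S)\ge\det(A_S)\ge0$.
2. $g_{A+A',V+V'}(S)\le8^{|S|}\max_{U\subseteq S}g_{A,V}(U)\,g_{A',V'}(S\setminus U)$.
3. For each $j$ there is an alternating multilinear map $\Phi$ into a Euclidean space with $f(b_1,\dots,b_j)=\|\Phi(b_1,\dots,b_j)\|^2$.

*Proof.* Let $\hat A=\begin{pmatrix}A&V\\-V^\top&0\end{pmatrix}$. Replacing the zero block by $I$ gives a matrix with Schur complement $A+VV^\top$. Restrict to $S$ and expand the determinant in the diagonal entries of that identity block. This gives
$$g_{A,V}(S)=\sum_R\operatorname{Pf}(\hat A_{S\cup R})^2,$$
where $R$ ranges over sets of columns of $V$. Terms with $|R|>|S|$ vanish.

Part 1 follows from the term $R=\emptyset$. For part 3, let $\Phi$ be the vector of these Pfaffians. Each is linear in every $b_i$ and changes sign when two of the vectors are swapped.

For part 2, expand each Pfaffian of $\hat A+\hat A'$ by (2) into at most $4^{|S|}$ terms and apply Cauchy–Schwarz. Summing over $R$ gives the upper bound $4^{|S|}\sum_{U\subseteq S}g_{A,V}(U)g_{A',V'}(S\setminus U)$. ∎

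We also need conditioning. If $f(S)>0$, define $\bar z=z-S(S^\top WS)^{-1}S^\top Wz$ for every vector $z$. Then $S^\top W\bar z=0$, so for every list $U$,
$$f(S,U)=f(S)\det(\bar U^\top W\bar U).\tag{3}$$

### 2.3 Hypercontractivity and Communication

**Theorem 7** ([OD14, Theorem 9.21]). If $P$ is a polynomial of degree at most $j$ in independent uniform signs and $t\ge2$, then $\|P\|_t\le(t-1)^{j/2}\|P\|_2$.

**Theorem 8** ([KS92, Raz92]). Suppose Alice holds $X\subseteq[m]$ and Bob holds $Y\subseteq[m]$, with $|X\cap Y|\le1$. Deciding whether the sets intersect with error at most $1/3$ requires $\Omega(m)$ bits of communication, even with public randomness.

## 3 Streaming MAP Inference via Two Covering Tests

In this section we describe the algorithm and bound its memory. Its tests are variants of online ridge leverage scores [CMP16, BDM+20].

**Definition 9** (Covering). Let $Q_1,Q_2\succeq0$ and $\lambda_1,\lambda_2\ge0$. A list $X$ *covers* $a$ under $Q_1/\lambda_1+Q_2/\lambda_2$ if we can write $a=X\gamma+e$ with
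$$\|\gamma\|^2+\frac{\|e\|_{Q_1}^2}{\lambda_1}+\frac{\|e\|_{Q_2}^2}{\lambda_2}\le1.$$
A fraction with denominator zero is $0$ if its numerator is zero, and $\infty$ otherwise.

For $G\succeq0$, let $\theta(G)=0$ if $\operatorname{rank}G<4k$. Otherwise, let $\theta(G)$ be $\operatorname{tail}_{2k}(G)/k$ rounded up to a power of two, possibly with negative exponent.

**Algorithm 1.** Start with $N=Z=\emptyset$, $Q=0$ and $\lambda_C=\lambda_H=0$. For each arriving item $a$:

1. If $N$ does not cover $a$ under $Q/\lambda_C+H/\lambda_H$, add $a$ to both $N$ and $Z$.
2. Otherwise, if $Z$ does not cover $a$ under $C^\top C/0+H/(8\lambda_H)$, add $a$ to $Z$.
3. Set $Q=C^\top ZZ^\top C$, $\lambda_C=\theta(N^\top QN)$ and $\lambda_H=\theta(N^\top HN)$.

Throughout, $N\subseteq Z$. The matrix $Q$ increases in the Loewner order, and both thresholds are nondecreasing.

At the end of the stream, let $m_N=\max\{|N|,k\}$ and $m_Z=\max\{|Z|,k\}$. Define weights on the stored items, and the corresponding partition functions, by
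$$x_z=\begin{cases}k/m_N&z\in N,\\k/m_Z&z\in Z\setminus N,\end{cases}\qquad F_j=\sum_{S\subseteq Z,\ |S|=j}x^Sf(S).$$
Every weight is at least $k/m_Z$, and the weights sum to at most $2k$.

**Proposition 10.** We have $|N|=O(k\Lambda^2)$ and $|Z|=O(r\Lambda^2)$.

**Proposition 11.** We have $\mathrm{OPT}\le2^{O(k)}(m_N/k)^{\lceil k/2\rceil}(m_Z/k)^{\lfloor k/2\rfloor}F_k$.

We prove Proposition 11 in Section 4. The two propositions imply the main theorem.

*Proof of Theorem 2.* If $F_k=0$, then $\mathrm{OPT}=0$ and any output works. Otherwise we round by conditional expectations, as in [Nik15]. For $Y\subseteq Z$ with $|Y|\le k$, let
$$\varphi(Y)=\frac{\sum_{S\supseteq Y}x^Sf(S)}{\sum_{S\supseteq Y}x^S},$$
where the sums range over size-$k$ subsets of $Z$. Since $\sum_Sx^S\le(2k)^k/k!$, we have $\varphi(\emptyset)\ge F_k/(2e)^k$.

If $|Y|<k$, then $\varphi(Y)$ is a weighted average of the values $\varphi(Y\cup\{z\})$ over $z\in Z\setminus Y$. Adding the best item $k$ times therefore gives a set with $f(S)\ge F_k/(2e)^k$. Propositions 10 and 11 now give the approximation factor.

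As in [AV22], the numerator of $\varphi(Y)$ is a coefficient of a determinant, namely that of $t^{|Z|-k}$ in
$$\det\big(\operatorname{diag}(x)L_Z+t\operatorname{diag}(\mathbf 1_{Z\setminus Y})\big).$$
The denominator is obtained by replacing $L_Z$ with $I$. So the rounding takes $\operatorname{poly}(d,\Lambda)$ operations.

Finally, the minimum over $\gamma$ in Definition 9 is finite on a subspace and is a quadratic form in $a$ there. The subspace and the form change only when an item is stored, at which point we recompute them by least squares. Each test then takes $O(d^2)$ operations. ∎

To prove Proposition 10, we extend the pseudodeterminant argument of [WY22] to allow a second quadratic form.

**Lemma 12.** Let $Q_0,Q_1\succeq0$, with $Q_0$ an integer matrix. Let $b_1,\dots,b_K$ be integer vectors, none covered by its predecessors under $Q_0/0+Q_1/1$. Let $G_0,G_1$ be their Gram matrices under $Q_0,Q_1$, and let $\rho=\operatorname{rank}G_0$. Then
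$$2^{K-\rho}\le(\operatorname{tr}G_0)^\rho\det(I+G_1).$$

*Proof.* For $\epsilon>0$, let
$$c_i=\min_\gamma\Big\{\|\gamma\|^2+\Big\|b_i-\sum_{j<i}\gamma_jb_j\Big\|^2_{Q_0/\epsilon+Q_1}\Big\}.$$
Successive Schur complements give $\det(I+G_0/\epsilon+G_1)=\prod_i(1+c_i)$. For all small enough $\epsilon$, every $c_i$ exceeds $1$. Otherwise a limit of minimizers, which lie in the unit ball, would give a covering.

Let $\delta_i$ be the distance from $b_i$ to the span of its predecessors in the seminorm $\|\cdot\|_{Q_0}$. Then $c_i\ge\delta_i^2/\epsilon$. Exactly $\rho$ of the $\delta_i$ are nonzero. The product of their squares is the corresponding principal minor of $G_0$, which is a positive integer. Together with (1), this gives
$$2^{K-\rho}\epsilon^{-\rho}\le\det(I+G_0/\epsilon+G_1)\le(1+\operatorname{tr}G_0/\epsilon)^\rho\det(I+G_1).$$
Multiply by $\epsilon^\rho$ and let $\epsilon\to0$. ∎

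*Proof of Proposition 10.* Choose $B=(nd\Delta)^{O(1)}$, with $B\ge2$, that bounds the trace of every Gram matrix of stream items under $Q+H+C^\top C$, at all times.

We first bound the range of the thresholds, following [CW09]. Let $G\succeq0$ be an integer matrix with trace at most $B$ and rank $\rho\ge4k$. The product of its nonzero eigenvalues is a positive integer. So its $(2k+1)$-st eigenvalue is at least $B^{-2k/(\rho-2k)}\ge1/B$. Every nonzero threshold therefore lies in $[1/(kB),2B]$.

Call a maximal run of arrivals tested with the same thresholds an *epoch*. There are $O(\Lambda)$ epochs. Fix one, and ignore its last arrival. Let $N_*$ and $Q_*$ be the values of $N$ and $Q$ just before that arrival. The thresholds of the epoch are $\theta(N_*^\top Q_*N_*)$ and $\theta(N_*^\top HN_*)$.

*Items stored in step 1.* Suppose the epoch has $K$ of them. None is covered by its predecessors in this list under $Q_*/\lambda_C+H/\lambda_H$, since increasing $Q$ and shortening the list make covering harder.

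Apply Lemma 12, taking $Q_0$ to be the sum of the forms with zero threshold, and $Q_1$ to be the sum of the others divided by their thresholds. Then $\rho\le8k$. The matrix $G_1$ is a sum of at most two matrices, each with trace at most $kB^2$ and with $\operatorname{tail}_{2k}\le k$. By (1),
$$2^{K-8k}\le B^{8k}(1+kB^2)^{4k}e^{2k}.$$
Hence $K=O(k\Lambda)$.

*Items stored in step 2.* Suppose the epoch has $K$ of them. Each was covered in step 1, so it has the form $a=N_*\gamma+e$ with $\|\gamma\|^2+\|e\|_H^2/\lambda_H\le1$.

If $\lambda_H=0$, the vectors $H^{1/2}a$ lie in the column space of $H^{1/2}N_*$, whose dimension is less than $4k$. Apply Lemma 12 with $Q_0=C^\top C+H$ and $Q_1=0$. Here $\rho\le r+4k$, so $K=O(r\Lambda)$.

If $\lambda_H>0$, then the $(3k+1)$-st squared singular value of $H^{1/2}N_*$ is at most $\lambda_H$. The distance from $H^{1/2}a$ to the span of the top $3k$ left singular vectors is therefore at most
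$$\sqrt{\lambda_H}\|\gamma\|+\|e\|_H\le\sqrt{2\lambda_H}.$$
Apply Lemma 12 with $Q_0=C^\top C$ and $Q_1=H/(8\lambda_H)$. We have $\rho\le r$ and $\operatorname{tail}_{3k}(G_1)\le K/4$, so
$$2^{K-r}\le B^r(1+kB^2)^{3k}e^{K/4}.$$
Since $e^{1/4}<2$, again $K=O(r\Lambda)$. Summing over the epochs finishes the proof. ∎

## 4 From Covering to Approximation

In this section we prove Proposition 11. From now on, $N,Z,Q,\lambda_C,\lambda_H$ denote their final values. We need three lemmas. The first records what the tests tell us about each item.

**Lemma 13.** Every item can be written as $a_t=u_t+v_t+w_t$, where:

1. $u_t=N\gamma_t$ and $v_t=Z\zeta_t$, with $\|\gamma_t\|\le1$ and $\|\zeta_t\|\le2$;
2. $Cw_t=0$, and both $\|v_t\|_H^2$ and $\|w_t\|_H^2$ are at most $16\lambda_H$;
3. there are vectors $y_t$ with $\|y_t\|^2\le\lambda_C$ such that $v_s^\top Cv_t=\langle\zeta_s,y_t\rangle$ whenever $s<t$.

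The second turns the one-sided condition in part 3 into a bound on determinants.

**Lemma 14.** Let $A$ be an $m\times m$ skew-symmetric matrix with $A_{st}=\langle\zeta_s,y_t\rangle$ for $s<t$, where all the vectors have norm at most $1$. Then $\det A\le9^m$.

The third shows that a small solution can be extended inside $Z$ at a rate set by the thresholds.

**Lemma 15.** For all nonnegative integers $j,p,q$ with $j+2p+q=k$,
$$\lambda_C^p\lambda_H^qF_j\le2^{O(k)}(m_N/k)^{p+q}(m_Z/k)^pF_k.$$

*Proof of Lemma 13.* If $a_t\in N$, take $u_t=a_t$ and let $v_t,w_t,\zeta_t,y_t$ be zero. Otherwise, let $Z_t$ be the list stored before $a_t$ arrived. Since the thresholds only increase, step 1 gives
$$a_t=N\gamma_t+e_t,\qquad\|\gamma_t\|\le1,\qquad\|Z_t^\top Ce_t\|^2\le\lambda_C,\qquad\|e_t\|_H^2\le\lambda_H.$$
Step 2 gives
$$a_t=Z\xi_t+w_t,\qquad\|\xi_t\|\le1,\qquad Cw_t=0,\qquad\|w_t\|_H^2\le8\lambda_H.$$
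If $a_t$ was stored in step 2, this holds with $\xi_t$ a coordinate vector and $w_t=0$.

View $\gamma_t$ as a vector indexed by $Z$. Put $u_t=N\gamma_t$, $\zeta_t=\xi_t-\gamma_t$ and $v_t=Z\zeta_t=e_t-w_t$. Parts 1 and 2 follow from the triangle inequality.

Let $y_t$ be $Z_t^\top Ce_t$ padded with zeros. For $s<t$, the vector $\zeta_s$ is supported on $Z_t$. Since $Cv_t=Ce_t$, we get $v_s^\top Cv_t=\zeta_s^\top Z^\top Ce_t=\langle\zeta_s,y_t\rangle$. ∎

*Proof of Lemma 14.* For a square matrix $G$, let $\mathcal T(G)$ be the skew-symmetric matrix that agrees with $G$ above the diagonal. Take $G_{st}=\langle\zeta_s,y_t\rangle$ for all $s,t$. Let $P_\pm$ be the Gram matrices of the vectors $(\zeta_t\pm y_t)/2$. The symmetric part of $G$ is $P_+-P_-$, so
$$A=\mathcal T(G)=\tfrac12(G-G^\top)+\mathcal T(P_+)-\mathcal T(P_-).$$
We claim that every principal minor of each of the three summands is at most $1$.

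For an index set $U$, the matrix $G_U$ is a product of two matrices of Frobenius norm at most $\sqrt{|U|}$. Its nuclear norm is therefore at most $|U|$, and so is that of its skew-symmetric part. The AM–GM inequality proves the claim for the first summand.

For $P=P_\pm$, the matrix $P+\mathcal T(P)$ is upper triangular with diagonal entries in $[0,1]$. By Lemma 6(1),
$$\det(\mathcal T(P)_U)\le\det\big((P+\mathcal T(P))_U\big)\le1.$$
Negating a skew-symmetric matrix preserves its principal minors, so the claim follows.

Applying (2) twice writes $\operatorname{Pf}(A)$ as a sum of at most $3^m$ terms, each of absolute value at most $1$. ∎

*Proof of Lemma 15.* By the definition of $\theta$,
$$\operatorname{tail}_{2k}(N^\top HN)\ge k\lambda_H/2,\qquad\operatorname{tail}_{2k}(N^\top QN)\ge k\lambda_C/2.$$

*Adding one item.* Let $S\subseteq Z$ have size $i<k$ and $f(S)>0$. By (3), $f(S,z)/f(S)=\|\bar z\|_H^2$. This is at least the squared distance from $H^{1/2}z$ to the span of $H^{1/2}S$. Summing over $z\in N$ gives
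$$\sum_{z\in N\setminus S}x_zf(S,z)\ge f(S)\cdot\frac k{m_N}\cdot\frac{k\lambda_H}2.$$
Multiply by $x^S$ and sum over $S$. Each set of size $i+1$ occurs at most $k$ times on the left, so
$$F_{i+1}\ge\frac{k\lambda_H}{2m_N}F_i.\tag{4}$$

*Adding $p\ge1$ pairs.* Let $S\subseteq Z$ have size $j$ and $f(S)>0$. Put $D=\operatorname{diag}(x)^{1/2}$ and $A=D\bar Z^\top C\bar ZD$. The rows and columns of $A$ indexed by $S$ vanish. Write its nonzero eigenvalues as $\pm\mathrm i\sigma_1,\pm\mathrm i\sigma_2,\dots$, with $\sigma_1\ge\sigma_2\ge\cdots>0$, and pad this sequence with zeros.

Let $U$ range over the subsets of $Z\setminus S$ of size $2p$. By (3) and Lemma 6(1),
$$\sum_Ux^U\frac{f(S,U)}{f(S)}\ge\sum_U\det(A_U)=\sum_{l_1<\dots<l_p}\sigma_{l_1}^2\cdots\sigma_{l_p}^2\ge\frac1{p!}\Big(\sum_{l\ge p}\sigma_l^2\Big)^p.$$
For the last inequality, choose the $p$ indices one at a time. At most $p-1$ indices are excluded at each choice.

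The number $2\sum_{l\ge p}\sigma_l^2$ is the squared Frobenius distance from $A$ to the matrices of rank at most $2p-2$. Since $Z-\bar Z$ has rank at most $j$, the matrix $A$ differs from $DZ^\top CZD$ by a matrix of rank at most $2j$. Also $2j+2p-2\le2k$. Restricting to the columns in $N$ and using the lower bounds on the weights, we obtain
$$2\sum_{l\ge p}\sigma_l^2\ge\frac{k^2}{m_Zm_N}\operatorname{tail}_{2k}\big((Z^\top CN)^\top(Z^\top CN)\big)\ge\frac{k^2}{m_Zm_N}\cdot\frac{k\lambda_C}2.$$
Now sum over $S$ with weights $x^Sf(S)$. Each set $S\cup U$ occurs at most $2^k$ times, and $p!\le k^p$. Hence
$$F_{j+2p}\ge2^{-k}\Big(\frac{k^2\lambda_C}{4m_Zm_N}\Big)^pF_j.\tag{5}$$
This also holds for $p=0$. Apply (5) once and (4) $q$ times. ∎

*Proof of Proposition 11.* Assume $\mathrm{OPT}>0$, and list an optimal solution in arrival order. Expand each of its items by Lemma 13. By Lemma 6(3) and the triangle inequality,
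$$\mathrm{OPT}\le9^kf(b_1,\dots,b_k)$$
for some choice of vectors $b_t$, each of which is the $u$-, $v$- or $w$-part of the corresponding item. Let $I$ index the $u$-parts, and let $E$ index the others.

**Separating the residuals.** Let $(A,V)$ represent the list $b$ as in Section 2.2. Let $A'$ retain only the $E\times E$ block of $A$, and let $V'$ retain only the rows of $V$ in $E$. Write
$$g=g_{A,V},\qquad g'=g_{A',V'},\qquad g_0=g_{A-A',V-V'}.$$
The function $g'$ vanishes on sets that meet $I$. By transposition, $g_{-A',-V'}=g'$. Two applications of Lemma 6(2) therefore give sets $E_2\subseteq E_1\subseteq E$ with
$$g(I\cup E)\le8^kg_0(I\cup E_1)\,g'(E\setminus E_1),\qquad g_0(I\cup E_1)\le8^kg(I\cup E_2)\,g'(E_1\setminus E_2).\tag{6}$$

In particular, $g_0(I\cup E_1)>0$. The matrix defining $g_0$ has a zero $E\times E$ block, so $|E_1|\le|I|$. Its rows indexed by $w$-parts are entirely zero, so $E_1$ contains only $v$-parts. Thus, with $i=|I|$ and $j=|E_2|$, we have $j\le i$, and $E_2$ contains only $v$-parts.

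**Bounding the deleted residuals.** For $U\subseteq E$, apply Lemma 6(2) to the splitting $(A',V')=(A',0)+(0,V')$. Bound the skew-symmetric factor by Lemmas 13 and 14, using $\zeta=y=0$ for $w$-parts. Bound the other factor by Hadamard's inequality. We get
$$g'(U)\le8^{|U|}\max_{2p'+q'=|U|}\big(18\sqrt{\lambda_C}\big)^{2p'}(16\lambda_H)^{q'}.$$
Substituting into (6) gives integers $p,q\ge0$ with $i+j+2p+q=k$ and
$$\mathrm{OPT}\le2^{O(k)}g(I\cup E_2)\,\lambda_C^p\lambda_H^q.\tag{7}$$

**Exchanging the remaining vectors.** The vectors indexed by $I$ and $E_2$ form matrices $N\Gamma$ and $Z\Xi$. The columns of $\Gamma$ have norm at most $1$, and those of $\Xi$ have norm at most $2$. Since $\Phi$ is alternating and multilinear,
$$\Phi(N\Gamma,Z\Xi)=\sum_{S_1,S_2}\det(\Gamma_{S_1})\det(\Xi_{S_2})\,\Phi(S_1,S_2).$$
Here $S_1\subseteq N$ has size $i$, $S_2\subseteq Z$ has size $j$, and subscripts select rows. Terms in which the two sets overlap vanish.

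By Cauchy–Binet and Hadamard's inequality, the squares of the coefficients sum to $\det(\Gamma^\top\Gamma)\det(\Xi^\top\Xi)\le4^j$. Cauchy–Schwarz now gives
$$g(I\cup E_2)\le4^j\sum_{S_1\cap S_2=\emptyset}f(S_1\cup S_2)\le8^k(m_N/k)^i(m_Z/k)^jF_{i+j}.$$
Combining this with (7) and Lemma 15,
$$\mathrm{OPT}\le2^{O(k)}(m_N/k)^{i+p+q}(m_Z/k)^{j+p}F_k.$$
The two exponents sum to $k$, and $j\le i$ implies $j+p\le\lfloor k/2\rfloor$. Since $m_N\le m_Z$, the proposition follows. ∎

## 5 A Lower Bound for Many Passes and Random Order

We hide complementary pairs among random vectors. Nearly orthogonal vectors have been used in a similar way for geometric streaming lower bounds [AS15].

Let $\ell=\lfloor k/2\rfloor$ and $W=J\oplus[1]$, with $J$ as in Remark 4. Generate the stream as follows.

- Choose $\ell$ disjoint pairs of positions uniformly at random. Fill each with $(u,\sigma Ju)$, where $u\in\{\pm1\}^r$ and $\sigma\in\{\pm1\}$ are fresh and uniform. We call these pairs *planted*.
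- If $k$ is odd, put the *special item* $e_{r+1}$ in a uniformly random remaining position.
- Fill all other positions with independent uniform vectors in $\{\pm1\}^r$.

All nonspecial items have last coordinate zero. The law of $(u,\sigma Ju)$ is unchanged when its two entries are swapped. The stream is therefore exchangeable, and so it is in uniformly random order.

**Lemma 16.** With probability at least $0.98$, we have $\mathrm{OPT}\ge(r/2)^{2\ell}$, and every size-$k$ set containing no planted pair has value at most $O(rk\log^2n)^\ell$.

*Proof.* When $k$ is odd, a set of positive value must contain the special item, which contributes a factor $1$. So it suffices to consider sets of $2\ell$ nonspecial items.

Let $X$ be the list of planted vectors. Its span is invariant under the orthogonal matrix $J$, so
$$\det(X^\top JX)=\det(X^\top X)=\prod_{i=1}^\ell\delta_i^4,$$
where $\delta_i$ is the distance from the $i$-th vector $u$ to the span of the earlier pairs. The squared length of the projection of $u$ onto that span has mean at most $k$ and variance at most $2k$. By Chebyshev's inequality, $\Pr[\delta_i^2<r/2]\le32k/r^2$. The first assertion thus fails with probability at most $16k^2/r^2\le0.01$.

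Now fix the planted positions, and fix $2\ell$ nonspecial positions containing no planted pair. Their vectors form a matrix $X$ of independent signs. The polynomial $P=\operatorname{Pf}(X^\top JX)$ has degree $2\ell$. Distinct maximal minors of $X$ are orthogonal in $L^2$, and each has second moment $(2\ell)!$. By Cauchy–Binet,
$$\mathbb EP^2=(2\ell)!\sum_{|R|=2\ell}\det(J_R)=(2\ell)!\binom{r/2}{\ell}\le(r\ell)^\ell.$$
Take $t=2\ln n+5$. Theorem 7 and Markov's inequality give
$$\Pr\big[P^2>(e^2t^2r\ell)^\ell\big]\le e^{-t\ell}.$$
A union bound over at most $n^{2\ell}$ sets leaves failure probability at most $e^{-5}<0.01$. ∎

*Proof of Theorem 3.* We may assume $n\ge400k^3$, since otherwise the conclusion is trivial.

With probability at least $0.98$, the two positions of every planted pair are at least $n/(100k)$ apart. If $c$ is small enough, Lemma 16 then shows that, with probability at least $0.6$, the output contains a planted pair whose positions are this far apart. By symmetry, the first planted pair has both properties with probability at least $1/k$.

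A uniformly random cut of the stream separates such a pair with probability at least $1/(100k)$. So there is a fixed cut, after some position $t$, such that
$$\Pr[\text{the first pair is separated by the cut and contained in the output}]\ge\frac1{100k^2}.\tag{8}$$
The probability of separation is at most $2\min\{t,n-t\}/n$. Hence each side of the cut has at least $n/(200k^2)$ positions.

Let $m=\lfloor n/(400k^2)\rfloor$, and let Alice and Bob hold $X,Y\subseteq[m]$ with $|X\cap Y|\le1$. Alice builds the stream before the cut, and Bob builds the rest.

Using public randomness, they first place the other planted pairs and any special item, according to their law conditioned on the first pair being separated. At least $m$ positions remain free on each side. They choose public uniformly random injections $\pi_A,\pi_B$ from $[m]$ into the free positions on their respective sides. They also choose public independent uniform $u_i,\sigma_i$ for $i\in[m]$.

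Alice puts $u_i$ at $\pi_A(i)$ for each $i\in X$. Bob puts $\sigma_iJu_i$ at $\pi_B(i)$ for each $i\in Y$. They fill the remaining positions with independent uniform sign vectors.

They simulate the algorithm with $O(pM)$ bits of communication, so that both learn the output. For each of the at most $k$ indices $i$ such that $\pi_A(i)$ and $\pi_B(i)$ are both in the output, they check whether $i\in X\cap Y$.

If the sets are disjoint, no check succeeds. If $X\cap Y=\{i\}$, the stream has exactly the planted distribution conditioned on separation, with the first pair at $\pi_A(i),\pi_B(i)$. By (8), some check succeeds with probability at least $1/(100k^2)$.

Repeating $200k^2$ times decides disjointness with error below $1/3$. Theorem 8 gives $k^2(pM+k)=\Omega(n/k^2)$. ∎

## 6 A Lower Bound for Composable Core-Sets

As in [IMOR20], we hide an important vector among nearly orthogonal ones. Here we hide both members of a complementary pair, by masking their interaction with a random matrix.

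*Proof of Theorem 5.* Let $\ell=\lfloor k/2\rfloor$, $D=\lfloor r/(4\ell)\rfloor$ and $\tau=\sqrt{6D\ln n}$. We prove that the loss is at least
$$(D/\tau)^{4\ell}=\big(D/(6\ln n)\big)^{2\ell}.$$
We may assume $\tau<D$. By Hoeffding's inequality and a union bound, there are $u_1,\dots,u_n\in\{\pm1\}^D$ with $|\langle u_i,u_j\rangle|\le\tau$ for $i\ne j$.

On $(\mathbb R^D)^4$ consider the skew-symmetric form
$$\omega(x,y)=\langle x_1,y_2\rangle-\langle x_2,y_1\rangle+\langle x_3,y_4\rangle-\langle x_4,y_3\rangle.$$
Choose $i_*,j_*\in[n]$ independently and uniformly. Choose a $D\times D$ matrix $R$ with independent uniform entries in $[10kD^2]$, and let $R'=R+u_{i_*}u_{j_*}^\top$. Define two data sets by
$$a_i=(u_i,0,0,R^\top u_i),\qquad b_j=(0,R'u_j,u_j,0),\qquad i,j\in[n].$$
The form vanishes within each set. Between the sets,
$$\omega(a_i,b_j)=u_i^\top(R'-R)u_j=\langle u_i,u_{i_*}\rangle\langle u_j,u_{j_*}\rangle.$$
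The kernel on their union therefore has rank two. The pair $(a_{i_*},b_{j_*})$ has value $D^4$. A pair containing neither of these items has value at most $\tau^4$.

The first set is independent of $i_*$, so the rule keeps $a_{i_*}$ with probability at most $1/(10k)$. For fixed $i_*,j_*$, the laws of $R'$ and $R$ are within total variation distance $1/(10k)$. So the rule keeps $b_{j_*}$ with probability at most $2/(10k)$.

Take the direct sum of $\ell$ independent copies of this construction. If $k$ is odd, add a block $[1]$ to $W$ and a data set containing only the corresponding basis vector. With probability at least $1-3\ell/(10k)>2/3$, none of the $2\ell$ distinguished items is kept.

A size-$k$ set of positive value uses exactly two items from each copy. The kept items therefore have optimum at most $\tau^{4\ell}$, whereas $\mathrm{OPT}=D^{4\ell}$. ∎

## References

- [AS15] P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 2015.
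- [AV22] N. Anari and T.-D. Vuong. From sampling to optimization on discrete domains with applications to determinant maximization. COLT 2022. arXiv:2102.05347.
- [BDM+20] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. FOCS 2020.
- [BKLZ20] A. Bhaskara, A. Karbasi, S. Lattanzi and M. Zadimoghaddam. Online MAP inference of determinantal point processes. NeurIPS 2020.
- [CMP16] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX 2016.
- [CW09] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. STOC 2009.
- [GBDK19] M. Gartrell, V.-E. Brunel, E. Dohmatob and S. Krichene. Learning nonsymmetric determinantal point processes. NeurIPS 2019.
- [GHD+21] M. Gartrell, I. Han, E. Dohmatob, J. Gillenwater and V.-E. Brunel. Scalable learning and MAP inference for nonsymmetric determinantal point processes. ICLR 2021. arXiv:2006.09862.
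- [GK70] I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.
- [IMOR20] P. Indyk, S. Mahabadi, S. Oveis Gharan and A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. SODA 2020.
- [KS92] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 1992.
- [MIOR19] S. Mahabadi, P. Indyk, S. Oveis Gharan and A. Rezaei. Composable core-sets for determinant maximization: a simple near-optimal algorithm. ICML 2019.
- [MRWZ20] S. Mahabadi, I. Razenshteyn, D. P. Woodruff and S. Zhou. Non-adaptive adaptive sampling on turnstile streams. STOC 2020.
- [Nik15] A. Nikolov. Randomized rounding for the largest simplex problem. STOC 2015.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Raz92] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.
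- [RRS+22] A. Reddy, R. A. Rossi, Z. Song, A. Rao, T. Mai, N. Lipka, G. Wu, E. Koh and N. Ahmed. Online MAP inference and learning for nonsymmetric determinantal point processes. arXiv:2111.14674. Conference version in ICML 2022.
- [Ste90] J. R. Stembridge. Nonintersecting paths, Pfaffians, and plane partitions. *Advances in Mathematics*, 1990.
- [WY22] D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. FOCS 2022.
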